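# On the Largest Coverage Index of Heterogeneous Federated Learning with Neuron Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for federated learning (FL) with pruned local models depend on the minimum coverage index, the smallest number of clients that hold any one weight. If clients may keep arbitrary sets of weights, the best index is $\lfloor M\rfloor$, where $M$ is their total budget measured in full copies of a weight matrix. Many systems prune whole neurons instead, so each client must keep a submatrix. We ask how much coverage this restriction costs.

For multilayer perceptrons, plain convolutional networks and Transformers, with an arbitrary width ratio for each client, we construct masks with index at least $\lfloor M\rfloor-2$. This holds for every width, depth and number of clients. A total budget of 2 always suffices to cover every weight, and no smaller number does. The loss remains bounded for chain networks with arbitrary layer-wise budgets, and for residual networks with a bounded number of device types. With arbitrary budgets and a layer graph of maximum degree $\Delta$, the worst-case loss is $\sqrt\Delta$ up to logarithmic factors.

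## 1 Introduction

In heterogeneous FL, each client trains a pruned copy of a global model, and the server averages each parameter over the clients that hold it. Zhou, Lan, Venkataramani and Ding [1, 2] analyzed this procedure for arbitrary masks and introduced the minimum coverage index $\Gamma_{\min}$. Their convergence theorem requires $\Gamma_{\min}\ge1$, and its error term is proportional to $1/\Gamma_{\min}$. They raised the index by hand in several examples and left optimal mask design under resource constraints open.

For weight pruning, maximizing the index is easy: deal the weights to the clients cyclically. The same works for neuron pruning in a network with one hidden layer. The problem changes once two adjacent layers are pruned. A client then holds a weight only if it holds the neurons at both ends, so we must cover a matrix many times by submatrices of prescribed, unequal sizes. Moreover, the columns chosen for one matrix are the rows of the next.

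Standard masks handle this poorly. Nested masks leave some weight uncovered unless a client holds the full model. Independent random masks for pruned clients leave some weight uncovered in any sufficiently wide network. This leads to our question:

*Given the clients' budgets, what is the largest coverage index that neuron pruning can achieve?*

We show that neuron pruning, properly coordinated, is almost as good as weight pruning. Our contributions are as follows.

- We give a simple construction that comes within 2 of the weight-pruning optimum when the layer graph is bipartite and each client has a width ratio. If no ratio exceeds $1/2$, the worst-case loss is exactly 1 (Theorem 1).
- We find the exact total budget that guarantees the condition $\Gamma_{\min}\ge1$ of [1] in this setting. It equals 2 (Theorem 2).
- We prove bounded loss for chains with arbitrary layer-wise budgets (Theorem 3), and for layer graphs of bounded chromatic number with boundedly many device types (Theorem 4). For general loopless graphs and budgets, we determine the worst-case loss up to logarithmic factors (Theorem 5).

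## 2 Background

**Heterogeneous Federated Learning.** In round $q$, client $n\in[N]$ receives $\theta_q\odot m_{q,n}$, where $m_{q,n}$ is a binary mask. It performs $T$ masked gradient steps and returns $\theta_{q,n,T}$. Let $\mathcal N_q^{(i)}$ be the set of clients that hold parameter $i$. The global update and the coverage index are

$$
\theta_{q+1}^{(i)}=\frac1{|\mathcal N_q^{(i)}|}\sum_{n\in\mathcal N_q^{(i)}}\theta_{q,n,T}^{(i)},
\qquad
\Gamma_{\min}=\min_{q,i}|\mathcal N_q^{(i)}|.
$$

The masks enter the IID bound of [1, Theorem 1] through $\Gamma_{\min}$ and the relative pruning noise $\delta^2$. The non-vanishing term scales as $N\delta^2/\Gamma_{\min}$, and the gradient-noise term scales as $N/\Gamma_{\min}^2$.

**Neuron Pruning.** Neuron pruning removes neurons or channels together with their incident weights. The result is a smaller dense network, which needs no support for sparse arithmetic. A client with width ratio $\beta$ keeps a fraction $\beta$ of each hidden layer, and hence a fraction $\beta^2$ of each matrix between hidden layers.

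## 3 Related Work

**Submodel Extraction.** HeteroFL [3] and FjORD [4] use nested leading slices. Federated Dropout [5] samples neurons at random, and FedRolex [6] moves a window from round to round. Moayedikia and Troncoso Lora [7] document the damage caused by uncovered weights and prevent it by keeping the strongest clients at full width. None of these works determines the best index for given budgets.

**Covering by Squares.** Moon and Moser [8] proved that axis-parallel squares of total area 3 can cover the unit square. Januszewski [9] lowered 3 to 2 when rotations are allowed, but a rotated square is not a submatrix. Frisk and Koutris [10] cover product spaces by heterogeneous boxes for parallel joins, losing a constant factor. Repeating such coverings guarantees only a constant fraction of the optimal index. Our losses are additive.

**Quorum Systems.** The holders of the rows and columns of a matrix form a read–write quorum system. Averaging bounds such as (2) below are standard in that area [11]. Malkhi, Reiter and Wool [12] construct quorums with large intersections on identical servers, with load optimal up to a constant factor. Whittaker et al. [13] treat unequal capacities computationally. We know of no earlier additive-constant guarantee for arbitrary unequal capacities, even for one matrix.

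**Rounding and Discrepancy.** Algorithm 1 combines McNaughton's wrap-around rule [14] with a transfer step modeled on Walker's alias method [15]. Theorem 2 uses a shelf estimate of the type in [8]. Theorems 3 and 4 use two-way rounding [16], and Theorem 3 uses recursive splitting as in multicolour discrepancy [17]. The upper bound in Theorem 5 applies the factorization method of discrepancy theory [18, 19].

## 4 Our Main Results

### 4.1 Mask Design under Neuron Pruning

We describe a network by its *layer graph*, which we assume has no isolated vertices. A vertex $g$ is a group of $d_g$ neurons that are pruned by one mask. An edge $e=\{g,h\}$ is a dense weight matrix, or a bank of convolution kernels, between two groups.

Multilayer perceptrons and plain convolutional networks give paths. A Transformer pruned by heads, feed-forward units and residual channels gives a star centred at the residual stream. Standard residual networks may contain triangles, but their layer graphs are 3-colourable.

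Client $n$ has ratios $\beta_{n,g}\in(0,1]$ and may keep at most $\lceil\beta_{n,g}d_g\rceil$ neurons of group $g$. Let $\mathcal N_u$ be the set of clients that keep neuron $u$. The *coverage* of the weight joining $u$ and $v$ is $|\mathcal N_u\cap\mathcal N_v|$. Biases are covered at least as often as the adjacent weights.

Let $\Gamma_{\rm opt}$ be the largest achievable minimum coverage. It is enough to study one round, since the design can be repeated for each round's participants. Define

$$
M_e=\sum_{n=1}^N\beta_{n,g}\beta_{n,h}\quad\text{for } e=\{g,h\},\qquad M=\min_e M_e. \tag{1}
$$

### 4.2 Notations and Assumptions

Each theorem states which of the following assumptions it uses.

**Assumption 1** (No loops). *No edge joins a group to itself.*

**Assumption 2** (Integral budgets). *Every $\beta_{n,g}d_g$ is an integer.*

**Assumption 3** (Two ratios per client). *The layer graph is bipartite with sides $V_1,V_2$. Client $n$ has ratio $\alpha_n$ on every group in $V_1$ and ratio $\beta_n$ on every group in $V_2$.*

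Under Assumption 3 we have $M=\sum_n\alpha_n\beta_n$. The usual width-scaling rule is the case $\alpha_n=\beta_n$. Unpruned input and output layers can be treated as pruned and then restored, which can only increase coverage.

Under Assumption 2, the average coverage in matrix $e$ is at most $M_e$. Hence

$$
\Gamma_{\rm opt}\le\lfloor M\rfloor. \tag{2}
$$

Weight pruning with the same number of weights per client and matrix attains $\lfloor M\rfloor$ by cyclic dealing. We call $\lfloor M\rfloor-\Gamma_{\rm opt}$ the *loss* of neuron pruning.

Once the clients are ordered, a *run* is a set of consecutive clients, and a *prefix* is a possibly empty initial run. Under Assumption 3, the *length* of a set $S$ of clients is $\beta(S)=\sum_{n\in S}\beta_n$.

### 4.3 Coverage Analysis

Our first construction treats the two sides differently. Each neuron in $V_2$ is held by clients spread evenly along the client list. Each neuron in $V_1$ is held by at most two runs of that list. An evenly spread set meets each run almost exactly in proportion to the run's length.

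> **Algorithm 1: Masks with target index $\Gamma$.**
>
> 1. Order the clients so that $\alpha_1\ge\dots\ge\alpha_N$. Lay intervals $I_n=[t_{n-1},t_n)$ end to end, where $t_n=\beta_1+\dots+\beta_n$.
> 2. In each group of $V_2$, of width $d$, give neuron $v\in[d]$ to the clients whose intervals meet $(v-1)/d+\mathbb Z$.
> 3. In each group of $V_1$, of width $d$, start with the prefixes $S_u=\{n:u\le\lceil\alpha_nd\rceil\}$ for $u\in[d]$, and call them all *open*. While a shortest open set $S_u$ has length $a<\Gamma$:
>    - choose a longest open set;
>    - move its shortest final run of length at least $\Gamma-\lfloor a\rfloor$ into $S_u$;
>    - close $S_u$.
>
>    Then give each neuron $u$ to the clients in $S_u$.

The proofs of the following theorems are in the Appendix.

**Theorem 1.** *Under Assumption 3, Algorithm 1 respects all budgets and achieves $\Gamma_{\min}\ge\Gamma$ for every positive integer $\Gamma\le M-\max_n\alpha_n-\max_n\beta_n$. In particular, if Assumption 2 also holds, then*

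$$
\lfloor M\rfloor-2\le\Gamma_{\rm opt}\le\lfloor M\rfloor .
$$

**Remark 1.** If no ratio exceeds $1/2$, the loss is at most 1, and this is attained. Take five clients of ratio $9/20$ and a $20\times20$ matrix, so that $M=81/80$. Covering a row takes three clients. Covering the matrix therefore takes 60 row assignments, but only 45 are available.

**Remark 2.** For $M>3$, Theorem 1 makes the factor $N/\Gamma_{\min}$ in [1] smaller than $N/(M-3)$. With integral budgets, no pruning rule makes it smaller than $N/M$. The theorem optimizes coverage only, and makes no claim about $\delta^2$.

**Remark 3.** Important neurons can be protected, as in the designs of [1]. Suppose that $\alpha_n=\beta_n>\kappa$, that budgets are integral, and that all clients must keep the same $\kappa d_g$ neurons of each group $g$. Apply Algorithm 1 to the remaining neurons with ratios $(\beta_n-\kappa)/(1-\kappa)$. Weights touching a protected neuron have at least the resulting minimum coverage. By (2), this design is within 2 of the best design that protects those neurons.

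**Remark 4.** The construction is compatible with random dropout. Fill each client's unused budget, then relabel each group by an independent uniform permutation shared by all clients. Each client's mask now has exactly the distribution of uniform neuron sampling, while the coverage guarantee holds with probability one.

The convergence condition $\Gamma_{\min}\ge1$ has an exact budget threshold.

**Theorem 2.** *Under Assumption 3 with $\alpha_n=\beta_n$, the condition $\sum_n\beta_n^2\ge2$ implies $\Gamma_{\rm opt}\ge1$. Each client can use a single cyclic window in every group. The constant 2 cannot be reduced.*

We next allow each client to have a different ratio in every layer. The client order in Algorithm 1 then changes from layer to layer, and each group must be compatible with two different neighbours.

**Theorem 3.** *Suppose that the layer graph is a path and Assumption 2 holds. For arbitrary ratios $\beta_{n,g}$, there are masks under which every weight of every matrix $e$ has coverage within $91$ of $M_e$.*

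An odd cycle prevents us from alternating between two kinds of groups. A different construction handles such graphs when devices come in a few types.

**Theorem 4.** *Under Assumptions 1 and 2, let the layer graph have chromatic number $\chi$, and suppose the clients have at most $r$ distinct ratio vectors $(\beta_{n,g})_g$. There are masks under which every weight of every matrix $e$ has coverage within $17r\chi^2$ of $M_e$.*

When both the graph and the budgets are unrestricted, the loss is no longer bounded. It is still independent of the number of clients.

**Theorem 5.** *Under Assumptions 1 and 2, let the layer graph have maximum degree $\Delta$ and all widths at most $d$. There are masks under which every weight of every matrix $e$ has coverage within $C\sqrt\Delta\,\log^{5/2}(2\Delta d)$ of $M_e$, where $C$ is an absolute constant. Conversely, for infinitely many $\Delta$ there is a star with all widths 2 and $\Gamma_{\rm opt}\le M-\sqrt\Delta/12$.*

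**Remark 5.** Assumption 1 is necessary. Consider a recurrent $d\times d$ matrix whose rows and columns share a mask, with $N$ clients of ratio $\beta$. Its off-diagonal weights have average coverage at most $M-N\beta(1-\beta)/(d-1)$. At fixed width, the loss then grows linearly in $N$.

## 5 Examples

These examples are exact calculations. We report no training experiments.

**A small cohort.** Take groups of width 4. Clients 1–4 have ratio $3/4$ and clients 5–8 have ratio $1/2$, so $M=3.25$. Nested masks have index 0. Algorithm 1 succeeds here with $\Gamma=3$, which is more than Theorem 1 promises. The table lists the holders of the neurons in $V_1$ (rows) and $V_2$ (columns), together with the coverage of each weight.

| | {1,2,3,5,7} | {1,2,4,5,7} | {1,3,4,6,8} | {2,3,4,6,8} |
|---|---|---|---|---|
| {1,2,3,4} | 3 | 3 | 3 | 3 |
| {1,2,5,6,7,8} | 4 | 4 | 3 | 3 |
| {1,2,3,4} | 3 | 3 | 3 | 3 |
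| {3,4,5,6,7,8} | 3 | 3 | 4 | 4 |

Alternating these two patterns gives the optimal index 3 at every depth.

**A larger cohort.** Take 10 full clients, 30 clients of ratio $3/4$ and 60 of ratio $1/2$, with widths divisible by 4. Then $M=41.875$. Nested masks have index 10. Theorem 1 gives at least 40, and no pruning rule can exceed 41.

**Uncoordinated masks.** Suppose that all ratios are at most $1/2$ and budgets are integral. If each client uses the same cyclic window in two adjacent groups of even width $d$, then nobody holds the weight joining $u$ to $u+d/2$. This is true for any offsets and any $N$. If clients instead sample neurons independently, the fraction of neurons held by nobody tends in probability to $\prod_n(1-\beta_n)>0$ as the width grows.

## 6 Conclusion

For common architectures, restricting clients to dense subnetworks costs only an additive constant in the coverage index. With one width ratio per client and a bipartite layer graph, the cost is at most 2, and a total budget of 2 removes the need for a full-size client.

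Two gaps remain. When ratios above $1/2$ are allowed, we do not know whether the worst-case loss in Theorem 1 is 1 or 2. We also do not know whether the logarithms in Theorem 5 are needed. The constants in Theorems 3–5 have not been optimized, so those results are informative only for large cohorts.

## Appendix A. Proofs of Theorems 1–5

### A.1 Notations and cited results

For a vector $z$ and an index set $B$, write $z(B)=\sum_{i\in B}z_i$. A family of sets is *laminar* if any two members are nested or disjoint. Theorems 1 and 2 need no outside results. The other theorems use the following three facts.

**Fact 1.** *Let $\mathcal L$ be a union of two laminar families on a finite set, including all singletons, and let $z$ have entries in $[0,1]$. There is a 0/1 vector $x$ with $\lfloor z(B)\rfloor\le x(B)\le\lceil z(B)\rceil$ for all $B\in\mathcal L$. If $dz$ is integral for a positive integer $d$, then $dz$ is a sum of $d$ such vectors.*

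The constraint matrix is totally unimodular [20, Theorem 41.11]. The polytope it defines is therefore integral and has the integer decomposition property [21].

**Fact 2.** *For a step function $f:[0,N]\to\mathbb R^3$ and $c\in[0,1]$, there is a union of intervals $B$, with at most six boundary points in $(0,N)$, such that $\int_Bf=c\int_0^Nf$.*

Stromquist and Woodall [22] prove that, for $m\ge2$ nonatomic probability measures on a circle, some union of at most $m-1$ arcs has measure $c$ under all of them. Apply this to the four densities proportional to $1$ and $K+f_i$, with $K$ large.

**Fact 3** ([19, Theorem 1.6]). *Let $W_1,\dots,W_N$ be subsets of the Euclidean unit ball, each containing $0$ in its convex hull. Let $K$ be a convex body of standard Gaussian measure at least $1/2$. There are $w_n\in W_n$ with $\sum_nw_n\in cK$, where $c$ is an absolute constant.*

### A.2 Proof of Theorem 1

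Put $b=\max_n\beta_n$. We treat the two sides in turn.

**Lemma 1.** *Step 2 respects the budgets. Every neuron in $V_2$ is held by at least $\lfloor\beta(J)\rfloor$ clients of every run $J$.*

*Proof.* The interval $I_n$ contains at most $\lceil\beta_nd\rceil$ points of $d^{-1}\mathbb Z$, which gives the budget. The intervals of a run $J$ form a half-open interval of length $\beta(J)$. It contains at least $\lfloor\beta(J)\rfloor$ points of $(v-1)/d+\mathbb Z$. These points lie in different intervals $I_n$, because $\beta_n\le1$. ∎

**Lemma 2.** *Step 3 is well defined and respects the budgets. Each final set $S_u$ is a disjoint union of two possibly empty runs $P,J$ with $\lfloor\beta(P)\rfloor+\lfloor\beta(J)\rfloor\ge\Gamma$.*

*Proof.* Let $U$ be the number of open sets, $U_+$ the number of nonempty open sets, and $\Lambda$ the total length of the open sets. We maintain that all open sets are prefixes, that $U\ge1$, and that

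$$
\Lambda\ge(\Gamma+b)U+U_+-1. \tag{3}
$$

Initially $U=d$ and $U_+=\lceil\alpha_1d\rceil$. Also

$$
\Lambda=\sum_n\beta_n\lceil\alpha_nd\rceil\ge dM\ge(\Gamma+b)d+\alpha_1d,
$$

so (3) holds.

Suppose that a shortest open set $P$ has length $a<\Gamma$, and let a longest open set $P'$ have length $c$. We claim that

$$
c-a\ge\Gamma-\lfloor a\rfloor. \tag{4}
$$

Assume that (4) fails.

- If $a=0$, then $c<\Gamma$, and so $\Lambda\le(U-1)\Gamma\le\Gamma U-1$.
- If $a>0$, then $U_+=U$ and $c<\Gamma+1$, and so $\Lambda<\Gamma+(U-1)(\Gamma+1)=\Gamma U+U_+-1$.

Both conclusions contradict (3).

By (4), $P'\setminus P$ is a final run of $P'$ of length at least $\Gamma-\lfloor a\rfloor\ge1$. The run $J$ chosen by the algorithm therefore exists and is disjoint from $P$. Moving it preserves the number of neurons held by each client, and the donor set remains an open prefix. The closed set $P\cup J$ has the property stated in the lemma.

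Minimality of $J$ gives $\beta(J)<\Gamma-\lfloor a\rfloor+b$. Thus $\Lambda$ decreases by

$$
a+\beta(J)<\Gamma+b+\mathbf 1[a>0].
$$

The right side of (3) decreases by at least $\Gamma+b+\mathbf 1[a>0]$, so (3) is preserved. The loop ends after at most $d-1$ steps. Every set that is still open is then a prefix of length at least $\Gamma$. ∎

Every weight joins a neuron in $V_1$ to a neuron in $V_2$. Applying Lemma 1 to the two runs of Lemma 2 shows that its coverage is at least $\Gamma$. The last assertion of the theorem follows from (2), since all ratios are at most 1. ∎

### A.3 Proof of Theorem 2

**Sharpness.** Take two clients of ratio $1-1/d$ and a $d\times d$ matrix. The first client misses a row and the second misses a column, so the weight at their crossing is uncovered. Here $M\to2$ as $d\to\infty$.

**Reduction to the torus.** We show that half-open axis-parallel squares with sides $\beta_n$ and total area at least 2 can cover $(\mathbb R/\mathbb Z)^2$. This suffices. Place the neurons of a group of width $d$ at the multiples of $1/d$, using the first coordinate for $V_1$ and the second for $V_2$. A side of square $n$ then contains at most $\lceil\beta_nd\rceil$ neurons, and they form a cyclic window.

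**A shelf estimate.** Consider a nonincreasing list of squares with sides at most $s$, and fix $\ell>0$. Split the list into consecutive minimal groups whose sides sum to at least $\ell$, followed by a possibly empty incomplete group. Group $j$ covers an $\ell\times h_j$ shelf, where $h_j$ is the side of its last square.

Put $h_0=s$. The other squares of group $j$ have sides at most $h_{j-1}$, and these sides sum to less than $\ell$. Their area is therefore less than $\ell h_{j-1}$. The same argument applies to the incomplete group. Hence

$$
\text{total area}<\ell s+\sum_{j\ge1}h_j(\ell+h_j). \tag{5}
$$

If the shelves fail to cover an $\ell\times v$ rectangle, then $\sum_{j\ge1}h_j<v$. In that case

$$
\text{total area}<\ell s+v(\ell+h), \tag{6}
$$

where $h$ is any upper bound on the shelf heights. Both $h=s$ and $h=v$ are valid.

**The covering.** Sort the sides so that $\beta_1\ge\beta_2\ge\cdots$, and suppose that no covering exists. Then $\beta_1<1$, and so $N\ge3$.

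Apply (6) with $\ell=v=1$, $s=\beta_1$ and $h=\beta_2$. It gives $2\le M<1+\beta_1+\beta_2$. Put

$$
x=1-\beta_1,\qquad y=1-\beta_2,\qquad s=\beta_3 .
$$

Then $0<x\le y$, $x+y<1$, $x<1/2$ and $s\le1-y$. The remaining squares have area

$$
R=\sum_{n\ge3}\beta_n^2\ge2x+2y-x^2-y^2. \tag{7}
$$

Place the first square so that it misses $[0,x)$ in each coordinate, and the second so that it misses $[x,x+y)$. This leaves two rectangular holes with sides $x$ and $y$, both inside $[0,x+y)^2$. If $s\ge x+y$, the third square covers both holes. So $s<x+y$, and three cases remain.

*Case 1: $s\ge y$.* The third square covers one hole. All later sides are less than $y$, since otherwise the other hole could be covered too. Apply (6) to that hole with $\ell=y$, $v=h=x$ and side bound $y$. We obtain

$$
R<s^2+y^2+x(x+y)\le(x+y)(1-y)+y^2+x(x+y)=x+y+x^2.
$$

Since $2x^2+y^2\le x+y$, this contradicts (7).

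*Case 2: $s<y$ and $\beta_1^2+s>1$.* Here $s>x(2-x)>3x/2$, so $2y+3x<2$. Use shelves of length $y$ to fill one hole and then the other. Set aside the shelf that completes the first hole, if there is one. All other shelves have height less than $x$ and total height less than $2x$. By (5),

$$
R<ys+s(y+s)+2x(y+x)=(s+y)^2-y^2+x(2y+2x).
$$

We have $(s+y)^2\le2y$, because $s+y\le1$ and $s+y<2y$. Hence $R<2y-y^2+2x-x^2$, which contradicts (7).

*Case 3: $s<y$ and $\beta_1^2+s\le1$.* Place the first two squares side by side instead. They cover a $1\times\beta_2$ strip. Applying (6) to the remaining $1\times y$ strip gives $R<s+y(1+s)$. Therefore

$$
M<(\beta_1^2+s)+(1-y)^2+y+y(1-y)\le2,
$$

again a contradiction. ∎

### A.4 Proof of Theorem 3

For an integer function $a$ on the ordered clients, set $a(N+1)=0$ and define its variation by

$$
V(a)=\sum_{n=1}^N|a(n)-a(n+1)|.
$$

A set whose indicator has small variation consists of few runs. The next lemma replaces Step 3 of Algorithm 1 and balances two length functions at once.

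**Lemma 3.** *Let $a:[N]\to\{0,\dots,d\}$ be nonincreasing, and let $\mu_1,\mu_2\in[0,1]^N$. There are sets $S_1,\dots,S_d$ with $\sum_u\mathbf 1_{S_u}=a$ such that, for every $u$ and $i=1,2$,*

$$
V(\mathbf 1_{S_u})\le68,\qquad \Big|\mu_i(S_u)-\frac{\langle\mu_i,a\rangle}{d}\Big|\le23 .
$$

*Proof.* We first show how to split one function into two, and then apply this recursively.

**One split.** Let $a$ be any integer function with $0\le a\le p$, where $p\ge2$. Put $p'=\lfloor p/2\rfloor$, $p''=\lceil p/2\rceil$ and $\lambda=p'/p$. We construct integer functions with $a=a'+a''$, $0\le a'\le p'$ and $0\le a''\le p''$, such that

$$
|\langle\mu_i,a'-\lambda a\rangle|\le9,\qquad
V(a')\le\lambda V(a)+27,\qquad
V(a'')\le(1-\lambda)V(a)+27. \tag{8}
$$

For $\tau\in[0,1)$, let $a_\tau=\lfloor\lambda a+\tau\rfloor$. The maps $z\mapsto\lfloor\lambda z+\tau\rfloor$ and $z\mapsto z-\lfloor\lambda z+\tau\rfloor$ are nondecreasing on the integers. Both fix 0, and they send $p$ to $p'$ and $p''$ respectively. Define

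$$
w_\tau(n)=\big(\mu_1(n)a_\tau(n),\ \mu_2(n)a_\tau(n),\ |a_\tau(n)-a_\tau(n+1)|\big),
$$

and define $w(n)$ from $a$ in the same way. By the monotonicity of the two maps, $\int_0^1w_\tau(n)\,d\tau=\lambda w(n)$, and the vector associated with $a-a_\tau$ is $w-w_\tau$. Each of $a_\tau(n)$ and $|a_\tau(n)-a_\tau(n+1)|$ is the floor or ceiling of its mean over $\tau$. Hence $\|w_\tau(n)-w_{\tau'}(n)\|_\infty\le1$ for all $\tau,\tau'$.

By Carathéodory's theorem, $\lambda\sum_nw(n)$ is a convex combination of at most four vectors $\sum_nw_{\tau_j}(n)$. View each $w_{\tau_j}$ as a step function on $[0,N]$. Start with the first, and mix in the others one at a time by applying Fact 2 to the difference between the next function and the current one. This gives a piecewise constant function $\tau(x)$, with at most 18 switch points, such that

$$
\int_0^Nw_{\tau(x)}(\lceil x\rceil)\,dx=\lambda\sum_nw(n).
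$$

Round every switch point to the nearest integer. Each coordinate of the integral changes by at most $18/2=9$, and each client $n$ now has a single value $\tau(n)$. Set $a'(n)=a_{\tau(n)}(n)$ and $a''=a-a'$.

The range conditions and the first bound in (8) follow directly. The variation $V(a')$ exceeds the third coordinate of $\sum_nw_{\tau(n)}(n)$ by at most 1 per switch point. So $V(a')\le\lambda V(a)+9+18$. The same argument with $w-w_\tau$ bounds $V(a'')$.

**Recursion.** Start with $p=d$ and split until every part has $p=1$. The resulting $d$ functions are indicators of sets. On passing to a child with parameter $\tilde p$, the quantity $V/p$ increases by at most $27/\tilde p$, and $\langle\mu_i,a\rangle/p$ changes by at most $9/\tilde p$.

Going up from a leaf, the parameters are at least $1,2,3,5,9,\dots$, and the reciprocals of these numbers sum to less than $5/2$. At the root, $V(a)/d=a(1)/d\le1$. Each leaf therefore has integer variation less than $68.5$, and both of its length errors are less than $22.5$. ∎

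Now colour the path alternately with $V_1$ and $V_2$.

For $g\in V_1$, order the clients by nonincreasing $a(n)=\beta_{n,g}d_g$. Apply Lemma 3, taking $\mu_1,\mu_2$ to be the ratio vectors of the neighbours of $g$. Give neuron $u$ to the clients in $S_u$.

For $h\in V_2$, apply Fact 1 to $\mu=(\beta_{n,h})_n$, using the prefixes of the orders belonging to the neighbours of $h$. We obtain sets $T_1,\dots,T_{d_h}$ that use every budget exactly and satisfy $\big||T_v\cap P|-\mu(P)\big|<1$ for each such prefix $P$. Give neuron $v$ to the clients in $T_v$. At an end of the path, use the single neighbour twice.

Consider an edge $e=\{g,h\}$. The indicator $\mathbf 1_{S_u}$ is a signed sum of $V(\mathbf 1_{S_u})$ prefix indicators, so

$$
\big||S_u\cap T_v|-\mu(S_u)\big|\le68 .
$$

Lemma 3 gives $|\mu(S_u)-M_e|\le23$, because $\langle\mu,a\rangle/d_g=M_e$. Adding the two errors completes the proof. ∎

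### A.5 Proof of Theorem 4

By Lagrange's four-square theorem, the clients of each type can be split into at most four blocks whose sizes are perfect squares. We design the masks separately in each block.

Fix a block of $p^2$ clients, and index them by $(x,y)\in\mathbb Z_p\times[p]$. Fix a proper colouring $c(g)\in\{0,\dots,\chi-1\}$ of the layer graph. For group $g$, *line* $a\in\mathbb Z_p$ is the set of clients with $x+c(g)y\equiv a \pmod p$. It contains one client for each $y$.

**Construction.** Let $g$ have width $d$, and let the block's ratio on $g$ be $\beta$. Associate with neuron $u$ the arc $[u/d,u/d+\beta)$ in $\mathbb R/\mathbb Z$. Let $f_u(a)$ be the fraction of the cell $[a/p,(a+1)/p)$ that this arc covers. Then

$$
\sum_uf_u(a)=\beta d,\qquad \sum_af_u(a)=\beta p .
$$

Moreover, $f_u$ is fractional on at most two cells, and its total variation around $\mathbb Z_p$ is at most 2.

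For each line $a$, apply Fact 1 to the array $z(u,y)=f_u(a)$. The first laminar family consists of the columns, one for each client $y$. The second consists of the prefixes of each row $u$. Give neuron $u$ to client $y$ of the line when the rounded entry is 1. Every client receives exactly $\beta d$ neurons, and

$$
\mathbf 1_{\mathcal N_u}(x,y)=f_u(x+c(g)y)+\varepsilon_u(x,y).
$$

Here $|\varepsilon_u|\le1$, the function $\varepsilon_u$ vanishes outside two lines, and its partial sums in $y$ along each line have absolute value at most 1.

**Coverage.** Take neurons in adjacent groups with colours $c,c'$ and ratios $\beta,\beta'$. Write their indicators as $f+\varepsilon$ and $f'+\varepsilon'$, as above. Put $D=|c-c'|\ge1$ and $k=\gcd(D,p)$. We expand the inner product of the two indicators into three kinds of terms.

*The main term.* The map $(x,y)\mapsto(x+cy,\,x+c'y)$ is $k$-to-one onto the pairs in $\mathbb Z_p^2$ that are congruent modulo $k$. So the main term is $k\sum_{j\bmod k}F_jF'_j$, where $F_j=\sum_{a\equiv j}f(a)$ and $F'_j$ is defined likewise.

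The cells of one residue class recur with period $k/p$. Hence $F_j=\beta p/k+\eta_j$, with $|\eta_j|\le1$ and $\sum_j\eta_j=0$, and similarly for $F'_j$. The main term therefore equals

$$
p^2\beta\beta'+k\sum_j\eta_j\eta'_j,
$$

which is within $D^2$ of $p^2\beta\beta'$.

*The two mixed terms.* Along line $a$ of the first group, $f'$ takes the values $f'(a+(c'-c)y)$ for $y=1,\dots,p$. The argument travels around $\mathbb Z_p$ at most $D$ times, so this sequence has variation at most $2D$. Summation by parts bounds its inner product with $\varepsilon$ on that line by $2D+1$. There are at most two relevant lines for each mixed term. Together they contribute at most $8D+4$.

*The term $\varepsilon\varepsilon'$.* A line of one group and a line of the other share at most $k\le D$ clients. This term contributes at most $4D$.

The error in one block is at most $D^2+12D+4$. There are at most $4r$ blocks, and $D\le\chi-1$. Since $\chi\ge2$, the total error is at most

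$$
4r(\chi^2+10\chi-7)\le17r\chi^2 . \qquad ∎
$$

### A.6 Proof of Theorem 5

**Upper bound.** Each client will keep a cyclic interval of $\beta_{n,g}d_g$ neurons in group $g$. Represent its current choice by a vector $z_{n,g}\in[0,1]^{d_g}$. Initially this is the constant vector $\beta_{n,g}$, which is the average of the indicators of all such intervals. For every edge $e=\{g,h\}$, each sum

$$
\sum_nz_{n,g}(u)\,z_{n,h}(v) \tag{9}
$$

then equals $M_e$. We replace the constant vectors by indicators, one group at a time.

Put $\ell=1+\lceil\log_2d\rceil$. Let $B_g$ be the incidence matrix between the neurons of $g$ and the dyadic intervals of $[d_g]$. Its rows have norm at most $\sqrt\ell$. A cyclic interval $J$ is a disjoint union of at most $4\ell$ dyadic intervals. Thus $\mathbf 1_J=B_g\phi(J)$ for a vector $\phi(J)$ of norm at most $2\sqrt\ell$.

At every stage we can therefore write $z_{n,g}=B_g\psi_{n,g}$ with $\|\psi_{n,g}\|\le2\sqrt\ell$. Before $g$ is processed, $\psi_{n,g}$ is the average of $\phi(J)$ over the client's allowed intervals. Afterwards it is $\phi(J)$ for the chosen interval.

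To process $g$, define for each client $n$ and allowed interval $J$ the vector

$$
w_n(J)=\bigoplus_{h\sim g}\big(\phi(J)-\psi_{n,g}\big)\otimes\psi_{n,h}.
$$

For each $n$, these vectors average to zero and have norm at most $8\ell\sqrt\Delta$. Choosing intervals $J_n$ changes at most $\Delta d^2$ of the sums (9). By Assumption 1, each change is a linear functional of $\sum_nw_n(J_n)$, and this functional has norm at most $\ell$.

Consider the set on which all these functionals have absolute value at most $C_0\ell\sqrt{\log(2\Delta d)}$. For a suitable absolute constant $C_0$, a union bound shows that it has Gaussian measure at least $3/4$. Intersect it with a large ball and apply Fact 3 after rescaling. We obtain intervals for which every change is

$$
O\big(\sqrt\Delta\,\ell^2\sqrt{\log(2\Delta d)}\big).
$$

Each sum (9) changes only when one of its two groups is processed. This proves the upper bound.

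**Lower bound.** Let $N\ge2$ be a power of two. Let $H_1,\dots,H_N$ be the rows of a Hadamard matrix with $H_1=\mathbf 1$. The centre of the star has width 2, and every client has ratio $1/2$ on it.

For each $i\ge2$ and $\sigma\in\{\pm1\}$, add a leaf of width 2 on which client $n$ has ratio $(3+\sigma H_{in})/4\in\{1/2,1\}$. Then $\Delta=2N-2$, and $M_e=3N/8$ on every edge.

We may assume that all budgets are used. Let $x_n\in\{\pm1\}$ record which central neuron client $n$ keeps. The two weights joining central neuron $\pm$ to leaf $(i,\sigma)$ have average coverage

$$
\sum_n\frac{1\pm x_n}{2}\cdot\frac{3+\sigma H_{in}}4
=M\pm\frac{3\langle x,H_1\rangle+\sigma\langle x,H_i\rangle}{8}.
$$

Since $\sum_{j=1}^N\langle x,H_j\rangle^2=N^2$, some row satisfies $|\langle x,H_j\rangle|\ge\sqrt N$. Take $i=j$ if $j\ge2$, and $i=2$ otherwise. For suitable choices of the two signs, the average above is at most

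$$
M-\frac{\sqrt N}{8}\le M-\frac{\sqrt\Delta}{12}. \qquad ∎
$$
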